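\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,total={5.6in,8.6in}]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vb}{\boldsymbol{b}}
\newcommand{\vzero}{\boldsymbol{0}}
\newcommand{\norm}[1]{\Vert #1\Vert_2}
\newcommand{\opnorm}[1]{\Vert #1\Vert_{\mathrm{op}}}
\newcommand{\hsnorm}[1]{\Vert #1\Vert_{\mathrm{F}}}

\title{A short proof of Bellec's inequality for quadratic forms}
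\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bellec refined the variance term of the Hanson--Wright inequality for
random variables with Bernstein-type moments. We prove his theorem, with
smaller constants, by integrating out one coordinate at a time and
completing a square. The proof uses no decoupling and no Gaussian
comparison, and it does not split off the diagonal of the matrix.
\end{abstract}

\section{Tail bounds for a quadratic form of independent random variables}

Let $\xi_1,\dots,\xi_n$ be independent centered random variables with
variances $\sigma_1^2,\dots,\sigma_n^2$, and let $A=(a_{ij})$ be a real
$n\times n$ matrix, not necessarily symmetric. Write
$\vxi=(\xi_1,\dots,\xi_n)^T$ and
$D_\sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_n)$. This note concerns the
upper tail of
\[
  S=\vxi^TA\vxi-\E[\vxi^TA\vxi]=\vxi^TA\vxi-\sum_{k=1}^n a_{kk}\sigma_k^2 .
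\]
The classical bound goes back to Hanson and Wright \cite{HW}. Rudelson and
Vershynin \cite{RV} prove the following form of it, in terms of the
Frobenius and operator norms, by decoupling and Gaussian comparison.

\begin{prop}[Hanson--Wright inequality]\label{prop:hw}
If $\E\exp(\xi_i^2/K^2)\le2$ for all $i$, then for all $t>0$,
\[
  \PP(S>t)\le\exp\left(-c\min\left(
  \frac{t^2}{K^4\hsnorm{A}^2},\frac{t}{K^2\opnorm{A}}\right)\right),
\]
where $c>0$ is an absolute constant.
\end{prop}

This bound does not improve when the variances are much smaller than $K^2$.
Bellec \cite{Bellec} obtained one that does, under the next hypothesis.

\begin{assumption}[Bernstein condition]\label{h:moment}
The number $K>0$ is such that, for all $i$ and all integers $p\ge2$,
\begin{equation}\label{eq:moment}
  \E\,\xi_i^{2p}\le\tfrac12\,p!\,\sigma_i^2K^{2(p-1)} .
\end{equation}
\end{assumption}

In \cite{Bellec} the condition is printed for $p\ge1$. We omit the case
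$p=1$, which would force $\sigma_i=0$. This only weakens the hypothesis.

\begin{example}
Condition \eqref{eq:moment} holds if $|\xi_i|\le K$ almost surely, however
small $\sigma_i$ may be. It also holds if $\xi_i$ is Gaussian and
$3\sigma_i^2\le K^2$.
\end{example}

\begin{prop}[{Bellec \cite[Theorem 3]{Bellec}}]\label{prop:bellec}
Under Assumption~\ref{h:moment}, for all $t>0$,
\[
  \PP(S>t)\le\exp\left(-\min\left(
  \frac{t^2}{192K^2\hsnorm{AD_\sigma}^2},
  \frac{t}{256K^2\opnorm{A}}\right)\right).
\]
For each $x>0$, the event
$S\le256K^2\opnorm{A}\,x+8\sqrt3\,K\hsnorm{AD_\sigma}\sqrt x$
has probability greater than $1-e^{-x}$.
\end{prop}

Our purpose is to give a simpler proof of this result. The argument
naturally produces the quantity
\[
  V=\Big(\sum_{i,j=1}^n a_{ij}^2\min(\sigma_i^2,\sigma_j^2)\Big)^{1/2}.
\]
Since $V^2\le\sum_{i,j}a_{ij}^2\sigma_j^2=\hsnorm{AD_\sigma}^2$, the
following theorem contains both parts of Proposition~\ref{prop:bellec}.

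\begin{thm}\label{thm:main}
Under Assumption~\ref{h:moment}, for every real $n\times n$ matrix $A$ and
all $t>0$,
\begin{equation}\label{eq:main-t}
  \PP(S>t)\le\exp\left(-\min\left(
  \frac{t^2}{60K^2V^2},\frac{t}{48K^2\opnorm{A}}\right)\right).
\end{equation}
For each $x>0$, the event
\begin{equation}\label{eq:main-x}
  S\le48K^2\opnorm{A}\,x+8KV\sqrt x
\end{equation}
has probability greater than $1-e^{-x}$.
\end{thm}

The proof in \cite{Bellec} separates the diagonal of $A$ and decouples the
rest. This leads to a second quadratic form, which is split and decoupled in
turn, and whose moment generating function is then bounded in terms of
itself. For Proposition~\ref{prop:hw}, Ziemann \cite{Ziemann} showed that
decoupling can be avoided: he separates the diagonal, replaces the
coordinates one by one with Gaussian variables, and diagonalizes the
resulting form. Sk\'orski \cite{Skorski} combines such a replacement with a
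joint exponential bound for $\xi_i$ and $\xi_i^2$, and obtains sharp
constants when the variances and the subgaussian variance proxy all equal
one. These two arguments are the closest to ours, in that they treat one
coordinate at a time, but neither result gives the variance term of
Proposition~\ref{prop:bellec}. Related bounds for sparse vectors have been
proved by decoupling \cite{Zhou,DHWZ} and by combinatorial moment expansions
\cite{HWZ}.

Here the expectation over each coordinate is bounded by a maximum over that
coordinate, with a quadratic penalty. Such a maximum turns a quadratic form
into a quadratic form, so the step can be repeated until no variable is
left. Apart from Markov's inequality, the only probabilistic estimate is the
one-variable Lemma~\ref{lem:mgf}. No auxiliary random variables, eigenvalues
or determinants appear.

The device of trading an exponential integral for a penalized maximum is
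borrowed. For Gaussian noise it underlies Jacobson's correspondence between
risk-sensitive control and quadratic games \cite{Jacobson}, and applying it
coordinate by coordinate is in the spirit of the tensorization of Maurey's
property $(\tau)$ \cite{Maurey}. We are not aware of an earlier proof of
Proposition~\ref{prop:hw} or~\ref{prop:bellec} along these lines.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We begin with a deterministic calculation. Suppose that $\opnorm{A}\le1/24$,
and let $Q$ be the quadratic form on $\R^n$ with matrix $A$. For
$k=0,\dots,n$ and $\vv\in\R^k$, define
\[
  Q_k(\vv)=\max_{\vy\in\R^{n-k}}
  \Big\{Q(\vv,\vy)-\tfrac1{12}\norm{\vy}^2\Big\}.
\]
The expression in braces is a quadratic form in $(\vv,\vy)$, and it is
negative definite on the subspace $\vv=\vzero$. The maximizer $\vy$ is
therefore unique and linear in $\vv$, so $Q_k$ is a quadratic form. We have
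$Q_n=Q$ and $Q_0=0$.

For $k\ge1$, let $s_k=Q_k(0,\dots,0,1)$ be the coefficient of $v_k^2$ in
$Q_k$, and let $\vb_k=(a_{jk}+a_{kj})_{j>k}$. Then
\[
  r_k:=s_k-a_{kk}
  =\max_{\vy}\Big\{\vb_k^T\vy+Q(\vzero,\vy)-\tfrac1{12}\norm{\vy}^2\Big\}
\]
satisfies
\[
  0\le r_k\le\max_{\vy}\Big\{\vb_k^T\vy-\tfrac1{24}\norm{\vy}^2\Big\}
  =6\norm{\vb_k}^2 .
\]
Since $|a_{kk}|\le1/24$ and $\norm{\vb_k}\le2\opnorm{A}\le1/12$, it follows
that
\begin{equation}\label{eq:range}
  -\tfrac1{24}\le s_k\le\tfrac1{12}.
\end{equation}
In particular $s_k^2-a_{kk}^2=(s_k+a_{kk})r_k\le r_k/8$, and so
\begin{equation}\label{eq:cost}
  r_k+2s_k^2\le2a_{kk}^2+\tfrac54\,r_k
  \le2a_{kk}^2+15\sum_{j>k}(a_{jk}^2+a_{kj}^2).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Relabel the coordinates, together with the rows and columns of $A$, so that
$\sigma_1\le\dots\le\sigma_n$. This changes none of $S$, $V$ and
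$\opnorm{A}$.

Suppose first that $K=1$ and $\opnorm{A}\le1/24$. Fix $k\ge1$ and
$\vv\in\R^{k-1}$, and write $Q_k(\vv,z)=s_kz^2+uz+w$ for $z\in\R$, where $u$
and $w$ depend on $\vv$. By the definition of $Q_{k-1}$ and by
\eqref{eq:range},
\[
  Q_{k-1}(\vv)=\max_{z}\Big\{Q_k(\vv,z)-\frac{z^2}{12}\Big\}
  \ge\max_{z}\Big\{w+uz-\frac{z^2}{8}\Big\}=w+2u^2 .
\]
As $|s_k|\le1/4$, Lemma~\ref{lem:mgf} below gives
\[
  \E\,e^{Q_k(\vv,\xi_k)}
  \le e^{\sigma_k^2(s_k+2s_k^2)}\,e^{w+2u^2}
  \le e^{\sigma_k^2(s_k+2s_k^2)}\,e^{Q_{k-1}(\vv)} .
\]
By independence, we may apply this conditionally on
$\vv=(\xi_1,\dots,\xi_{k-1})$, for $k=n,n-1,\dots,1$ in turn. The result is
$\log\E\,e^{Q(\vxi)}\le\sum_k\sigma_k^2(s_k+2s_k^2)$. Subtracting
$\sum_k\sigma_k^2a_{kk}$, we obtain
\begin{equation}\label{eq:normalized}
  \log\E\,e^{S}\le\sum_{k=1}^n\sigma_k^2(r_k+2s_k^2)\le15V^2 .
\end{equation}
The last inequality follows from \eqref{eq:cost}, because
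$\sigma_k^2=\min(\sigma_j^2,\sigma_k^2)$ for $j\ge k$.

Now let $K$ and $A$ be arbitrary. If $V=0$, each term $a_{ij}\xi_i\xi_j$
vanishes almost surely and there is nothing to prove, so let $V>0$. Set
\[
  \lambda=\min\left(\frac{t}{30K^2V^2},\frac1{24K^2\opnorm{A}}\right).
\]
Apply \eqref{eq:normalized} to the vector $\vxi/K$ and the matrix
$\lambda K^2A$. By Markov's inequality,
\[
  \PP(S>t)\le e^{-\lambda t}\,\E\,e^{\lambda S}
  \le\exp(-\lambda t+15\lambda^2K^2V^2)\le e^{-\lambda t/2},
\]
which is \eqref{eq:main-t}. When $t$ is the right-hand side of
\eqref{eq:main-x}, both terms of the minimum in \eqref{eq:main-t} are
strictly larger than $x$. This proves the second assertion.
\end{proof}

\section{Technical lemma: a moment generating function in one variable}

It remains to prove the estimate used for a single coordinate. It combines
two bounds of a standard type, which also appear in
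\cite[Proposition~4]{Bellec}. We prove both, the second by a shorter
argument that needs no odd moments.

\begin{lemma}\label{lem:mgf}
Let $X$ be centered with variance $\sigma^2$, and suppose that
$\E X^{2p}\le\frac12\,p!\,\sigma^2$ for all integers $p\ge2$. Then for
$|s|\le1/4$ and $u\in\R$,
\[
  \E\exp(sX^2+uX)\le\exp\big(\sigma^2(s+2s^2)+2u^2\big).
\]
\end{lemma}

\begin{proof}
Expanding the exponential and using $|2s|\le1/2$,
\begin{equation}\label{eq:square}
  \E\,e^{2sX^2}\le1+2s\sigma^2+\frac{\sigma^2}2\sum_{p\ge2}|2s|^p
  \le1+2\sigma^2(s+2s^2)\le e^{2\sigma^2(s+2s^2)} .
\end{equation}
Next, $\sigma^4\le\E X^4\le\sigma^2$, so $\sigma\le1$ and $\E X^{2p}\le p!$
for all $p\ge1$. Jensen's inequality gives $\E\,e^{-2uX}\ge1$. Since
$(2p)!\ge2(p!)^2$ for $p\ge1$,
\begin{equation}\label{eq:linear}
  \E\,e^{2uX}\le2\,\E\cosh(2uX)-1
  \le1+\sum_{p\ge1}\frac{2\,p!}{(2p)!}\,(2u)^{2p}\le e^{4u^2}.
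\end{equation}
The lemma follows from \eqref{eq:square}, \eqref{eq:linear} and the
Cauchy--Schwarz inequality.
\end{proof}

\begin{remark}
The same argument proves Proposition~\ref{prop:hw}. Rescale so that
$\E\exp(2\xi_i^2)\le2$, which implies $\E\,\xi_i^{2p}\le p!/2$ for all
$p\ge1$. The proof of Lemma~\ref{lem:mgf} then gives the exponent
$\sigma^2s+2s^2+2u^2$. The sum in \eqref{eq:normalized} becomes
$\sum_k(\sigma_k^2r_k+2s_k^2)$, which is at most $15\hsnorm{A}^2$ by
\eqref{eq:cost}, since $\sigma_k\le1$ and $r_k\ge0$. One concludes by
Markov's inequality as before.
\end{remark}

\end{document}
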